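# The causal limit of functional worst risk minimization: counterexamples and an exponential law for stationary shifts with spectral gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst risk minimization protects a prediction against all shifts that are at most $\gamma$ times as strong as an observed one. In finite dimension, if the observed shift has full rank and acts only on the covariates, the minimizer approaches the causal coefficient at rate $1/\gamma$. Kennerberg and Wit extended the method to functional structural equation models and illustrated this approach numerically. We study, for one functional covariate, how far their illustration can be made into a theorem.

Whenever the covariate noise has an injective covariance and the least squares kernel exists and is confounded, we construct a Gaussian shift of full rank whose minimizers exist at every level but stay away from the causal kernel. For stationary systems whose shift spectrum has an accumulation point, we compute the optimal worst risk as $\gamma\to\infty$.

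Our main result concerns stationary shifts that occupy finitely many frequency bands, under lower bounds on the spectral densities that allow Matérn noise. Causal predictions are then recovered on every window, but removing any fraction of the confounding outside the bands takes a level $\gamma$ exponential in the window length $T$. For $\gamma=e^{\tau T}$ we find the exact limit of the optimal worst risk per unit time. It is given by an obstacle problem, which we solve for low-pass and high-pass shifts. For non-degenerate Gaussian systems whose noise is not known to be stationary, the same limit gives a lower bound for every estimator of the causal kernel from $e^{\tau T}$ curves.

## 1 Introduction

A regression fitted in one environment uses every correlation that it finds there, including those due to hidden confounders and to effects of the target. These correlations change when the covariates are perturbed, while the causal relation does not. A predictor meant for new environments must therefore give up some of them. In linear structural equation models (SEMs) this trade-off is controlled by one number, the strength $\gamma$ of the perturbations against which the predictor is protected.

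Rothenhäusler et al. (2021) made this precise with *anchor regression*. *Causal regularization* (Kania and Wit, 2022) does the same from two environments, and has the *Causal Dantzig* (Rothenhäusler et al., 2019) as its limit. Shen et al. (2023) treat general additive interventions in several environments. For all these methods, shifts that spare the target and excite every direction of the covariates lead to the causal coefficient as $\gamma\to\infty$. Kostin et al. (2025) study what can be achieved, in finite dimension, when some directions are not excited.

Kennerberg and Wit (2024) carried the framework over to targets and covariates that are curves. They decompose the worst risk in terms of the two observed risks, characterize when a minimizer exists, and describe stationary shifts through their spectra. In their illustration, a system spanned by ten basis functions, the level $\gamma=500$ gives a nearly causal kernel. They state no theorem about the limit $\gamma\to\infty$.

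For curves, the distinction between excited and unexcited directions is no longer sharp. A band-limited shift leaves all high frequencies alone, and yet its covariance operator on any bounded window is injective. The first fact suggests that high-frequency confounding survives at every level $\gamma$. The second suggests that it disappears. Our purpose is to decide between the two and to find the level at which one gives way to the other.

Section 2 defines the *causal gap*, which measures the distance from the worst risk minimizer to the causal kernel. Section 3.1 shows that the gap need not tend to zero, even when the shift has full rank and all minimizers exist. Section 3.2 finds the limit of the gap for stationary systems, and determines when the spectral description of the shift set is valid. Both results assume that the shift spectrum has an accumulation point. Section 4 contains the main result, Theorem 4.3. Under Assumption 4.1 on the spectra, the gap per unit time at level $\gamma=e^{\tau T}$ converges to the integral of the confounding spectrum against a profile $\rho_\tau$. This profile depends only on $\tau$ and on the bands occupied by the shift. Section 5 turns this into a lower bound for arbitrary estimators in Gaussian systems. All proofs are in the appendix.

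Several ideas are borrowed. The mechanism in Section 3.1 is the singular part of one quadratic form with respect to another (Ando, 1976; Simon, 1978). Lemma 3.2 is a version of Krein's alternative (Dym and McKean, 1976). Extremal subharmonic functions of exponential type go back to Akhiezer and Levin; see Eremenko and Yuditskii (2007) for a related approximation problem. The closest analogues of Theorem 4.3 that we know are the asymptotics of Christoffel functions and Bergman kernels for polynomials with varying weights (Totik, 2000; Berman, 2009). Our use of Hörmander's estimate follows the Bergman kernel literature. Elliptic integrals like those in Corollary 4.4 occur in the asymptotics of prolate spheroidal functions (Slepian, 1965). That causal estimation with functional covariates is ill-posed is known from instrumental regression on a fixed window (Florens and Van Bellegem, 2015). We know of no earlier limit law for the worst risk.

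## 2 Functional SEMs with covariate shifts

### 2.1 The system and its causal gap

Let $I=[-T/2,T/2]$, and identify a kernel $\beta\in L^2(I^2)$ with its Hilbert–Schmidt operator on $L^2(I)$. The noise is a pair $(\eta,\xi)$ of centred, square integrable random elements of $L^2(I)$, which may be dependent. A shift is a square integrable random element $A$, independent of the noise. The environment of $A$ is

$$X^A=\xi+A,\qquad Y^A=\beta_cX^A+\eta, \tag{2.1}$$

where $\beta_c\in L^2(I^2)$ is the causal kernel. This is Example 2.5 of Kennerberg and Wit (2024) with one covariate and a shift that spares the target. The risk is $R_A(\beta)=\mathbb E\|Y^A-\beta X^A\|^2$, and $R_O$ is the risk for $A=0$.

Write $K_A=\mathbb E[A\otimes A]$. The out-of-sample shifts of level $\gamma$ are $C^\gamma(A)=\{A':K_{A'}\preceq\gamma K_A\}$. Put $b=\beta-\beta_c$. By independence, $R_{A'}(\beta)=\mathbb E\|\eta-b\xi\|^2+\operatorname{tr}(bK_{A'}b^*)$, which is largest at $A'=\sqrt\gamma A$. The worst risk decomposition of Kennerberg and Wit therefore reads

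$$W_\gamma(\beta):=\sup_{A'\in C^\gamma(A)}R_{A'}(\beta)=\mathbb E\|\eta-b\xi\|^2+\gamma\,\mathbb E\|bA\|^2. \tag{2.2}$$

The causal kernel has worst risk $R_c=\mathbb E\|\eta\|^2$ at every level. We say that $A$ has *full rank* if $K_A$ is injective. In that case $\beta_c$ is the only zero of $R_A-R_O$, so the two environments identify it.

**Definition 2.1. Causal gap.** The causal gap at level $\gamma$ is
$$D(\gamma)=R_c-\inf_{\beta\in L^2(I^2)}W_\gamma(\beta).$$

The gap is non-negative and non-increasing. It also measures how far the optimal predictions are from the causal ones. Let
$$\|b\|_\gamma^2=\sup_{A'\in C^\gamma(A)}\mathbb E\|bX^{A'}\|^2=\mathbb E\|b\xi\|^2+\gamma\,\mathbb E\|bA\|^2 .$$

**Lemma 2.2.** *For every kernel $\beta$,*
$$\Big(\|\beta-\beta_c\|_\gamma-\sqrt{D(\gamma)}\Big)^2\le W_\gamma(\beta)-\inf W_\gamma .$$

Thus a minimizer $\beta_\gamma$ satisfies $\|\beta_\gamma-\beta_c\|_\gamma^2=D(\gamma)$. If there is no minimizer, the same holds in the limit along every minimizing sequence. For a shift of full rank in finite dimension, $D(\gamma)=O(1/\gamma)$.

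### 2.2 Stationary systems

We call the system *stationary* if $(\eta,\xi)$ and $A$ are restrictions to $I$ of mean-square continuous, wide-sense stationary real processes on $\mathbb R$, with $\eta$ and $\xi$ jointly stationary. The spectral measures $\mu$ and $\nu$ are defined by
$$\mathbb E[\xi_s\xi_t]=\int e^{i\omega(s-t)}d\mu(\omega),\qquad \mathbb E[A_sA_t]=\int e^{i\omega(s-t)}d\nu(\omega).$$

The map $\xi_s\mapsto e^{is\omega}$ identifies the closed span of $\{\xi_s:s\in\mathbb R\}$ with $L^2(\mu)$. The projection of $\eta_t$ on this span corresponds to $e^{it\omega}h(\omega)$ for some $h\in L^2(\mu)$. We call $|h|^2d\mu$ the *confounding spectrum*. We write $\sigma^2=\mathbb E\eta_0^2$, so that $R_c=\sigma^2T$, and we write $D_T$ for the gap on the window of length $T$.

Throughout, $a=T/2$. The Paley–Wiener space $PW_a$ consists of the entire functions $F(z)=\int_{-a}^ak(s)e^{isz}ds$ with complex $k\in L^2[-a,a]$.

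**Lemma 2.3.** *For a stationary system, $D_T(\gamma)=\int_I\big(\|h\|_{L^2(\mu)}^2-j_T(t,\gamma)\big)\,dt$, where*
$$j_T(t,\gamma)=\inf_{F\in PW_a}\left\{\int|e^{it\omega}h-F|^2d\mu+\gamma\int|F|^2d\nu\right\}. \tag{2.3}$$

If $\operatorname{supp}\nu$ has a finite accumulation point, no non-zero $F\in PW_a$ vanishes on it. The shift then has full rank on every window.

### 2.3 Example: a target that drives its covariate

Let $Y$ and $\epsilon$ be independent Ornstein–Uhlenbeck processes with covariance $e^{-|s-t|}$, and let $X^A=Y+\epsilon+A$. This is (2.1) with $\beta_c=0$, $\eta=Y$ and $\xi=Y+\epsilon$. Here $h=1/2$, and the confounding spectrum has density $1/(2\pi(1+\omega^2))$. We return to this system in Section 4.3.

## 3 The causal gap on a fixed window

### 3.1 Shifts of full rank that do not lead to the causal kernel

Our first result needs no stationarity. It shows that full rank is not enough, even together with the existence and uniqueness conditions of Kennerberg and Wit (2024, Theorem 4.1).

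**Theorem 3.1.** *Suppose that $K_\xi$ is injective and that $R_O$ has a minimizer $\beta_O\ne\beta_c$. Let $0<\delta<R_c-R_O(\beta_O)$. There is a centred Gaussian shift $A$ of full rank, with $K_A\preceq\delta K_\xi$, such that*

1. *$W_\gamma$ has a unique minimizer $\beta_\gamma$ for every $\gamma>0$;*
2. *$W_\gamma(\beta_\gamma)\le R_O(\beta_O)+\delta$ for every $\gamma>0$, so that $\inf_\gamma D(\gamma)>0$;*
3. *$\|\beta_\gamma\|_{L^2(I^2)}\to\infty$ as $\gamma\to\infty$.*

For this shift the optimal worst risk stays within $\delta$ of the observational least squares risk, however large $\gamma$ is.

### 3.2 Stationary shifts

For stationary systems the limit is decided by a classical alternative, of which we include a short proof.

**Lemma 3.2.** *Let $\kappa$ be a finite measure on $\mathbb R$ whose support has a finite accumulation point. Exactly one of the following holds.*

- *(D) $PW_a$ is dense in $L^2(\kappa)$.*
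- *(N) The set $\{F\in PW_a:\|F\|_{L^2(\kappa)}\le1\}$ is uniformly bounded on compact subsets of $\mathbb C$.*

*If $\int e^{c|\omega|}d\kappa<\infty$ for some $c>0$, then (D) holds. If $d\kappa\ge|m|^2d\omega$ for some $c>0$ and some non-zero $m\in PW_c$, then (N) holds.*

**Theorem 3.3.** *Consider a stationary system in which $\operatorname{supp}\nu$ has a finite accumulation point. Let $\mu_s$ be the part of $\mu$ that is singular with respect to $\nu$. Then*
$$\lim_{\gamma\to\infty}D_T(\gamma)=\begin{cases}0&\text{if }\mu+\nu\text{ satisfies (N)},\\[2pt] T\int|h|^2d\mu_s&\text{if }\mu+\nu\text{ satisfies (D)}.\end{cases}$$

For example, let the shift have a flat spectrum on $[-\Omega,\Omega]$. If $\xi$ has a squared exponential covariance, all confounding at frequencies $|\omega|>\Omega$ survives, on every window. If $\xi$ has a Matérn covariance, none of it survives.

The same alternative governs the shift set. Proposition 3.6 of Kennerberg and Wit (2024), read as a statement about spectra, says that a stationary shift lies in $C^\gamma(A)$ exactly when its spectrum is at most $\gamma$ times that of $A$. This holds in only one of the two cases.

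**Proposition 3.4.** *Suppose that $\operatorname{supp}\nu$ has a finite accumulation point, and let $A'$ be a stationary shift with spectral measure $\nu'$. If $\nu$ satisfies (D), then $A'\in C^\gamma(A)$ if and only if $\nu'\le\gamma\nu$. If $\nu$ satisfies (N), then every $A'$ with compactly supported $\nu'$ lies in $C^\gamma(A)$ for some $\gamma$.*

In case (N) the out-of-sample guarantee thus also covers frequencies that are absent from the observed shift.

## 4 The causal gap on long windows

We now turn to systems for which the gap does tend to zero, and ask how large $\gamma$ must be. The processes on $\mathbb R$ are fixed and the window grows. The causal kernel may depend on $T$ in any way, since it does not enter $D_T$.

### 4.1 The limit law

**Assumption 4.1.** The system is stationary, $d\mu=f\,d\omega$ and $d\nu=g\,d\omega$, and the following hold.

- The density $g$ vanishes outside a set $E$ that is a non-empty finite union of closed intervals of positive length, bounded or not.
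- For some $c>0$ there is a non-zero $m\in PW_c$ with $|m|^2\le f$ a.e. on $\mathbb R$ and $|m|^2\le g$ a.e. on $E$.

The second condition holds if $f$ on $\mathbb R$, and $g$ on $E$, are at least a positive multiple of $(1+|\omega|)^{-k}$ for some integer $k\ge1$. One takes for $m$ a small multiple of $(\sin z/z)^k$. In particular, every Matérn density is allowed for $f$. By Theorem 3.3, Assumption 4.1 implies that $D_T(\gamma)\to0$ as $\gamma\to\infty$, for each $T$.

For $0<\tau<\infty$, let $\mathcal U_\tau$ be the class of subharmonic functions $v$ on $\mathbb C$ such that $v(z)\le|\operatorname{Im}z|$ everywhere and $v\le-\tau$ on $E$. The solution of this obstacle problem and its contact set are
$$u_\tau=\sup_{v\in\mathcal U_\tau}v,\qquad S_\tau=\{\omega\in\mathbb R:u_\tau(\omega)=0\}.$$
Define the profile
$$\rho_\tau(\omega)=\lim_{y\downarrow0}\frac{u_\tau(\omega+iy)}{y}\quad\text{for }\omega\in\operatorname{int}S_\tau,\qquad \rho_\tau(\omega)=0\quad\text{otherwise}.$$
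We also set $\rho_0=1_{\mathbb R\setminus E}$ and $\rho_\infty=0$.

**Lemma 4.2.** *Let $0<\tau<\infty$.*

1. *$u_\tau\in\mathcal U_\tau$ and $u_\tau(\bar z)=u_\tau(z)$. For some $C$, $u_\tau(z)\le-\tau+C\operatorname{dist}(z,E)^{1/2}$ whenever $\operatorname{dist}(z,E)<1$.*
2. *$S_\tau$ is a finite union of closed intervals and points, disjoint from $E$. The limit defining $\rho_\tau$ exists locally uniformly on $\operatorname{int}S_\tau$, is continuous there, and lies in $[0,1]$.*
3. *$\rho_\tau$ is non-increasing in $\tau$, and $\tau\mapsto\int\rho_\tau w\,d\omega$ is continuous on $[0,\infty]$ for every $w\in L^1(\mathbb R)$.*

We can now state the main result.

**Theorem 4.3. Exponential law.** *Under Assumption 4.1, let $\gamma_T\to\infty$ and $T^{-1}\log\gamma_T\to\tau\in[0,\infty]$ as $T\to\infty$. Then*
$$\frac{D_T(\gamma_T)}{T}\longrightarrow d(\tau):=\int_{\mathbb R}\rho_\tau(\omega)\,|h(\omega)|^2f(\omega)\,d\omega .$$
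*Equivalently, the optimal worst risk per unit time converges to $\sigma^2-d(\tau)$.*

So $\rho_\tau(\omega)$ is the fraction of the confounding at frequency $\omega$ that the optimal predictor still uses. It does not depend on the noise, nor on the shape of the shift spectrum within $E$. The case $\tau=0$ is a lower bound on $\gamma$: any subexponential level leaves all the confounding outside $E$ in place.

The proof also locates this confounding in time. For $\gamma=e^{\tau T}$ and all but countably many $\theta\in(-1,1)$, the gap at time $t=\theta T/2$ converges to $\int_{\{\rho_\tau>|\theta|\}}|h|^2f\,d\omega$. Predictions therefore become causal first near the ends of the window and last at its centre.

### 4.2 Low-pass and high-pass shifts

**Corollary 4.4.** *Let $\Omega>0$ and $0<\tau<\infty$.*

1. *If $E=[-\Omega,\Omega]$, then*
$$\rho_\tau(\omega)=\sqrt{\frac{\omega^2-\lambda^2}{\omega^2-\Omega^2}}\;1_{\{|\omega|>\lambda\}},\qquad\text{where }\lambda>\Omega\text{ solves }\int_\Omega^\lambda\sqrt{\frac{\lambda^2-\omega^2}{\omega^2-\Omega^2}}\,d\omega=\tau .$$
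2. *If $E=\{|\omega|\ge\Omega\}$ and $\tau<\Omega$, then*
$$\rho_\tau(\omega)=\sqrt{\frac{\lambda^2-\omega^2}{\Omega^2-\omega^2}}\;1_{\{|\omega|<\lambda\}},\qquad\text{where }\lambda\in(0,\Omega)\text{ solves }\int_\lambda^\Omega\sqrt{\frac{\omega^2-\lambda^2}{\Omega^2-\omega^2}}\,d\omega=\tau .$$
*For $\tau\ge\Omega$ we have $\rho_\tau=0$.*

*Hence, in the setting of Theorem 4.3 with $h\ne0$ a.e., the gap per unit time tends to zero if and only if $\tau=\infty$ in case 1, and if and only if $\tau\ge\Omega$ in case 2.*

### 4.3 Illustration

Take the system of Section 2.3 with $g(\omega)=1_E(\omega)/(1+\omega^2)$.

For the high-pass shift, the threshold is $\log\gamma\sim\Omega T$. If the window holds $N$ cycles of the cut-off frequency, then to leading exponential order the required level is $e^{2\pi N}\approx535^N$.

For the low-pass shift, $\tau\sim\lambda\log\lambda$ as $\lambda\to\infty$. Since $\int_1^\infty s^{-3}\sqrt{s^2-1}\,ds=\pi/4$, we get
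$$d(\tau)=\frac1\pi\int_\lambda^\infty\sqrt{\frac{\omega^2-\lambda^2}{\omega^2-\Omega^2}}\,\frac{d\omega}{1+\omega^2}\sim\frac1{4\lambda}\sim\frac{\log\tau}{4\tau}\qquad(\tau\to\infty).$$
For large $\tau$, halving the gap thus requires roughly squaring $\gamma$.

## 5 A lower bound for estimating the causal kernel

In the population one may choose $\gamma$ as large as one likes. The next result shows that with data the same obstruction applies to every method, with the number of curves in the role of $\gamma$. The error of an estimator is measured by $\|b\|_0^2=\operatorname{tr}(bK_\xi b^*)$, the squared prediction norm of the observational environment.

**Theorem 5.1.** *Let Assumption 4.1 hold. Suppose that $(\eta,\xi)$ and $A$ are centred Gaussian, and that $\eta$ has a spectral density $f_\eta>|h|^2f$ a.e. Let $0<\tau<\infty$ and $0<d'<d(\tau)$. Suppose that the data are $n_T\le e^{\tau T}$ independent observations from each of the two environments.*

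*For all large $T$ there is a second Gaussian system (2.1) on $I$, with the same $\xi$ and $A$, and with causal kernel $\beta_c'$ and noise $\eta'$, such that*
$$\mathbb E\|\eta'\|^2\le\mathbb E\|\eta\|^2,\qquad\|\beta_c'-\beta_c\|_0^2\ge d'T,$$
*and the total variation distance between the two laws of the data tends to zero. Consequently, every estimator of the causal kernel has squared error at least $d'T/4$, with probability at least $1/2-o(1)$, in one of the two systems.*

**Remark 5.2.** The noise $\eta'$ need not be stationary. The bound therefore concerns estimators that, as in Kennerberg and Wit (2024), do not assume stationary noise. We do not claim a matching upper bound.

## 6 Conclusion

For functional SEMs, identification of the causal kernel does not imply that worst risk minimization approaches it. With stationary shifts that leave some frequencies unexcited, the limit depends on the regularity of the processes. Under Assumption 4.1 the limit is causal, but confounding outside the excited bands is removed only on the scale $\log\gamma\asymp T$, according to the profile $\rho_\tau$. It remains open what replaces this profile for several covariates whose shift has a spectral density matrix of deficient rank.

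## A Proofs

We write $z=\omega+iy$, and $\|\cdot\|_{HS}$ for the norm of $L^2(I^2)$. Constants $C$ may change from line to line. In A.6 and A.8 they do not depend on $T$. By the Paley–Wiener theorem, $PW_a$ is the space of entire functions of exponential type at most $a$ that are square integrable on $\mathbb R$.

### A.1 Proof of Lemmas 2.2 and 2.3

Put $\ell(b)=\mathbb E\langle\eta,b\xi\rangle$. By (2.2), $W_\gamma(\beta_c+b)=R_c-2\ell(b)+\|b\|_\gamma^2$. Optimizing over the multiples of $b$ gives $\ell(b)\le\sqrt{D(\gamma)}\,\|b\|_\gamma$. Hence
$$W_\gamma(\beta_c+b)-\inf W_\gamma=D(\gamma)-2\ell(b)+\|b\|_\gamma^2\ge\big(\|b\|_\gamma-\sqrt{D(\gamma)}\big)^2,$$
which is Lemma 2.2.

For $k\in L^2(I)$, let $F\in PW_a$ be its transform. Then
$$\mathbb E\Big|\eta_t-\int_Ik\xi\Big|^2+\gamma\,\mathbb E\Big|\int_IkA\Big|^2=\sigma^2-\|h\|_{L^2(\mu)}^2+\int|e^{it\omega}h-F|^2d\mu+\gamma\int|F|^2d\nu .$$
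Dropping the imaginary part of $k$ does not increase the left side, so real and complex $k$ give the same infimum. The worst risk is the integral over $t$ of the left side with $k=b(t,\cdot)$.

It remains to exchange infimum and integral. Take a dense sequence $k_1=0,k_2,\dots$ of real functions, and let $b_N(t,\cdot)$ be the best of $k_1,\dots,k_N$ at time $t$. Then $b_N\in L^2(I^2)$, and dominated convergence as $N\to\infty$ proves Lemma 2.3. ∎

### A.2 Proof of Theorem 3.1

**Step 1: Construct the shift.** Write $K=K_\xi$, $b_0=\beta_O-\beta_c$ and $B_0=b_0K^{1/2}$. Choose orthonormal $e_1,\dots,e_n$ such that the projection $\Pi$ on their span satisfies $\|B_0(\mathrm{Id}-\Pi)\|_{HS}^2<\delta$.

The sum of $\operatorname{Range}K^{1/2}$ and a finite-dimensional space is the range of a compact operator, so it has empty interior. We may therefore perturb $e_1,\dots,e_n$ one at a time to obtain a finite-dimensional space $L$, with orthogonal projection $\Pi_L$, such that
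$$L\cap\operatorname{Range}K^{1/2}=\{0\},\qquad\|B_0(\mathrm{Id}-\Pi_L)\|_{HS}^2<\delta .$$

Let $P$ be the orthogonal projection on $(K^{1/2}L)^\perp$, and let $c=\delta/\|K\|$. Take $A$ centred Gaussian with the trace class covariance $K_A=cKPK\preceq\delta K$. If $K_Av=0$, then $Kv\in K^{1/2}L$. So $K^{1/2}v\in L$, and $v=0$. Thus $A$ has full rank.

**Step 2: Solve the normal equation.** With $B=bK^{1/2}$,
$$W_\gamma(\beta_c+b)=R_O(\beta_O)+\|B-B_0\|_{HS}^2+\gamma c\,\|BK^{1/2}P\|_{HS}^2. \tag{A.1}$$
This is strictly convex in $b$, with normal equation $b(\mathrm{Id}+\gamma cKP)K=b_0K$. The operator $KP$ has the same non-zero spectrum as $PKP\succeq0$. Hence $\mathrm{Id}+\gamma cKP$ is invertible, and $b_\gamma=b_0(\mathrm{Id}+\gamma cKP)^{-1}$ is a Hilbert–Schmidt solution. This proves claim 1.

**Step 3: Bound the worst risk.** The operators $bK^{1/2}$ are dense among the Hilbert–Schmidt operators, and (A.1) is continuous in $B$. At $B=B_0\Pi_L$ the last term vanishes, because $\Pi_LK^{1/2}P=0$. This proves claim 2.

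Suppose that $b_\gamma$ is bounded along some sequence $\gamma\to\infty$. Since $\gamma\|b_\gamma K_A^{1/2}\|_{HS}^2\le R_c$ and $K_A$ is injective, $b_\gamma$ tends weakly to zero along that sequence. At the minimizer $D(\gamma)=\ell(b_\gamma)=\langle b_\gamma,b_0K\rangle_{HS}$, which then tends to zero. This contradicts claim 2 and proves claim 3. ∎

### A.3 Proof of Lemma 3.2

Under (N), every element of the closure of $PW_a$ agrees $\kappa$-a.e. with an entire function. Take an interval of positive $\kappa$-measure at positive distance from some accumulation point of the support. Its indicator cannot agree $\kappa$-a.e. with an entire function, so (D) fails.

Conversely, suppose that (D) fails, and let $k$ be a unit vector of $L^2(\kappa)$ orthogonal to $PW_a$. For $F\in PW_a$ and non-real $z$, the function $s\mapsto(F(s)-F(z))/(s-z)$ lies in $PW_a$. Hence
$$F(z)\,\Gamma(z)=\int\frac{F\bar k\,d\kappa(s)}{s-z},\qquad\text{where }\Gamma(z)=\int\frac{\bar k\,d\kappa(s)}{s-z}.$$

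The Cauchy transform $\Gamma$ does not vanish identically on both half-planes. Say it is non-zero on the upper one. Since $PW_a$ is invariant under $F\mapsto\overline{F(\bar z)}$, every $F$ with $\|F\|_{L^2(\kappa)}\le1$ satisfies
$$\log|F(z)|\le-\log|y|-\log|\Gamma(\omega+i|y|)|\qquad(y\ne0).$$
A Cauchy transform of a finite measure is a quotient of bounded analytic functions on the half-plane. The right side is therefore locally integrable on $\mathbb C$, and the sub-mean value inequality over discs gives (N).

If $\kappa$ has an exponential moment and $k\perp PW_a$, the Fourier transform of $\bar k\,d\kappa$ is real analytic and vanishes on $(-a,a)$. So $k=0$, and (D) holds.

If $d\kappa\ge|m|^2d\omega$, then $Fm\in PW_{a+c}$ and $\|Fm\|_{L^2(\mathbb R)}\le\|F\|_{L^2(\kappa)}$. This bounds $Fm$ on compact sets. The maximum principle, applied on circles that avoid the zeros of $m$, gives (N). ∎

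### A.4 Proof of Theorem 3.3 and Proposition 3.4

Suppose that $\mu+\nu$ satisfies (N). Fix $t$, and for $\gamma\ge1$ let $F_\gamma$ attain (2.3) within $1/\gamma$. Comparison with $F=0$ shows that $F_\gamma$ is bounded in $L^2(\mu)$ and tends to zero in $L^2(\nu)$.

By (N), the $F_\gamma$ form a normal family. Every limit vanishes on $\operatorname{supp}\nu$, and hence identically. So $F_\gamma\to0$ pointwise, and therefore weakly in $L^2(\mu)$. It follows that $j_T(t,\gamma)\to\|h\|_{L^2(\mu)}^2$. Lemma 2.3 and dominated convergence give $D_T(\gamma)\to0$.

Suppose that $\mu+\nu$ satisfies (D), and let $p=d\mu/d(\mu+\nu)$. The infimum in (2.3) may now be taken over all of $L^2(\mu+\nu)$. It is attained at $F=e^{it\omega}hp/(p+\gamma(1-p))$, so
$$j_T(t,\gamma)=\int\frac{\gamma(1-p)}{p+\gamma(1-p)}\,|h|^2d\mu\longrightarrow\int_{\{p<1\}}|h|^2d\mu .$$
Since $\mu_s$ is the restriction of $\mu$ to $\{p=1\}$, Theorem 3.3 follows.

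For the proposition, $A'\in C^\gamma(A)$ means that $\int|F|^2d\nu'\le\gamma\int|F|^2d\nu$ for all $F\in PW_a$. Under (N) this holds for some $\gamma$ whenever $\nu'$ has compact support.

Now let $\nu$ satisfy (D), and suppose that the inequality holds. The norms of $L^2(\nu)$ and $L^2(\nu+\nu')$ are then equivalent on $PW_a$, so $\nu+\nu'$ cannot satisfy (N). Thus $PW_a$ is dense in $L^2(\nu+\nu')$. The inequality extends to indicators, which gives $\nu'\le\gamma\nu$. The converse is immediate. ∎

### A.5 Proof of Lemma 4.2

We use two standard facts.

- A segment is non-thin at its endpoints. That is, the value of a subharmonic function at an endpoint equals its upper limit along the segment (Ransford, 1995, Theorem 3.8.3).
- A subharmonic function on $\mathbb C$ of at most linear growth is an affine function plus a canonical potential of genus one (Hayman and Kennedy, 1976, Theorem 4.2). If its Riesz measure $\varpi$ is carried by $\mathbb R$, its second derivative along $\mathbb R\setminus\operatorname{supp}\varpi$ is therefore $-\int(\omega-s)^{-2}d\varpi(s)\le0$.

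Fix $l\in(0,1]$ such that every point of $E$ lies in a closed interval $J\subset E$ of length $l$.

**Claim A.1.** *Let $J\subset\mathbb R$ be a closed interval of length $l$, and let $M\ge0$. Suppose that $v$ is subharmonic on $\mathbb C$, that $v\le s$ on $J$, and that $v\le s+M$ where $\operatorname{dist}(z,J)\le1$. Then $v(z)\le s+C_lM\operatorname{dist}(z,J)^{1/2}$ on that set.*

*Proof.* The Green function of $\mathbb C\setminus J$ with pole at infinity is bounded below by a positive constant where $\operatorname{dist}(z,J)=1$. It is at most a constant times $\operatorname{dist}(z,J)^{1/2}$. Compare $v-s$ with a multiple of it by the maximum principle. ∎

**Step 1: The supremum is admissible.** Write $u=u_\tau$ and $S=S_\tau$. The function $|y|-\tau$ lies in $\mathcal U_\tau$, so $|y|-\tau\le u\le|y|$. By Claim A.1, all $v\in\mathcal U_\tau$ satisfy the bound in part 1 with the same constant. The upper semicontinuous regularization of $u$ is subharmonic and inherits both upper bounds. It therefore lies in $\mathcal U_\tau$ and equals $u$. Symmetry is clear, and part 1 follows.

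**Step 2: Describe the contact set.** Since $u$ is upper semicontinuous and $u\le0$ on $\mathbb R$, the set $S$ is closed. It is disjoint from $E$.

Every point outside $E\cup S$ is the centre of a closed disc that either misses $\mathbb R$, or misses $E$ and carries only negative values of $u$. The Poisson modification of $u$ on such a disc stays in $\mathcal U_\tau$. So $u$ is harmonic on $\mathbb C\setminus(E\cup S)$.

By the second fact, $u$ is concave on each component of $\mathbb R\setminus(E\cup S)$. If both endpoints of a component were in $S$, non-thinness and concavity would give $u\ge0$ on it, which is false. Hence each of the finitely many components of $\mathbb R\setminus E$ meets $S$ in a connected set.

On the upper half-plane, $u-y$ is bounded and harmonic, so it is the Poisson integral of its vertical limits. By non-thinness these limits equal $u(\omega)$ a.e. Thus $u$ tends to zero at $\operatorname{int}S$, and its restriction to the upper half-plane extends harmonically across $\operatorname{int}S$ by odd reflection. This gives the locally uniform limit and its continuity.

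The finitely many boundary points of $S$ carry no Riesz mass, because $u$ is locally bounded. As distributions, therefore,
$$\Delta u_\tau=2\rho_\tau(\omega)\,d\omega\quad\text{on }\mathbb C\setminus E. \tag{A.2}$$
So $\rho_\tau\ge0$, while $u\le|y|$ gives $\rho_\tau\le1$. This proves part 2.

**Step 3: Vary $\tau$.** Put $u_0=|y|$, for which (A.2) also holds. For $0\le\tau<\tau'<\infty$,
$$u_\tau-(\tau'-\tau)\le u_{\tau'}\le u_\tau .$$
Hence $S_{\tau'}\subset S_\tau$ and $\rho_{\tau'}\le\rho_\tau$. By (A.2), $\int\rho_\tau w$ is continuous on $[0,\infty)$ for $w\in C_c^\infty(\mathbb R\setminus E)$. Since $0\le\rho_\tau\le1_{\mathbb R\setminus E}$, this extends to all $w\in L^1$.

As $\tau\to\infty$, the subharmonic functions $u_\tau$ decrease to $-\infty$ on the non-polar set $E$, and hence everywhere. So for each $\omega$ we have $\rho_\tau(\omega)=0$ eventually, and $\int\rho_\tau w\to0$. ∎

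### A.6 Proof of Theorem 4.3

In Steps 1–4 we fix $0<\tau<\infty$ and take $\gamma=e^{\tau T}=e^{2a\tau}$. We write $u,S,\rho$ for $u_\tau,S_\tau,\rho_\tau$. In Steps 2 and 3 we also fix $\theta$ with $0<|\theta|<1$ and put $t=\theta a$.

For $\psi\in C_c^\infty(\mathbb R)$ and $\delta>0$ we use the extension
$$\tilde\psi(z)=\chi(y)\Big(\psi(\omega)+iy\psi'(\omega)-\tfrac12y^2\psi''(\omega)\Big),$$
where $\chi\in C_c^\infty(-\delta,\delta)$ equals one near zero. It agrees with $\psi$ on $\mathbb R$, is supported in $\operatorname{supp}\psi\times[-\delta,\delta]$, and satisfies
$$|\bar\partial\tilde\psi(z)|\le Cy^2. \tag{A.3}$$

**Step 1: Bound the functions that are small on $E$.** Let $a'\ge1$ and $G\in PW_{a'}$, with $\|G\|_{L^2(\mathbb R)}\le1$ and $\|G\|_{L^2(E)}\le e^{-a'\tau}$. We claim that
$$|G(z)|\le Ca'^2e^{a'u(z)}\qquad(z\in\mathbb C), \tag{A.4}$$
where $C$ depends only on $E$ and $\tau$.

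The Cauchy–Schwarz inequality gives $|G(z)|\le\sqrt{a'}\,e^{a'|y|}$. Let $J\subset E$ have length $l$, and let $H$ be the primitive of $G$ that vanishes at the left end of $J$. Then $|H|\le e^{-a'\tau}$ on $J$, and $|H|\le2\sqrt{a'}e^{a'}\le e^{2a'}$ within distance one of $J$.

Claim A.1, applied to $\log|H|$, shows that $|H|\le Ce^{-a'\tau}$ within distance $a'^{-2}$ of $J$. Cauchy's estimate then gives $|G|\le Ca'^2e^{-a'\tau}$ on $J$, and hence on $E$. Taking $C\ge1$, we see that $a'^{-1}\log\big(|G|/(Ca'^2)\big)$ lies in $\mathcal U_\tau$ unless $G=0$. This proves (A.4).

**Step 2: Frequencies with $\rho<|\theta|$ cannot be used.** Let $F_T$ attain (2.3) within $1/T$. Comparison with $F=0$ gives
$$\int|F_T|^2f\le C,\qquad\int_E|F_T|^2g\le Ce^{-2a\tau}.$$
By Assumption 4.1, Step 1 applies to a constant multiple of $G_T=F_Tm$, with $a'=a+c$. Hence $|G_T|\le Ca^2e^{(a+c)u}$.

Let $O$ be the open set of $\omega\notin\partial S$ with $\rho(\omega)<|\theta|$ and $m(\omega)\ne0$. Take $\varphi\in C_c^\infty(O)$. There are $\varepsilon\in(0,|\theta|)$ and $\delta>0$ such that
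$$u(z)\le(|\theta|-\varepsilon)|y|\quad\text{on }\operatorname{supp}\varphi\times[-\delta,\delta].$$
Indeed, near the part of the support outside $S$ we have $u<0$ by upper semicontinuity. On the part inside $\operatorname{int}S$ the bound follows from Lemma 4.2(2).

Put $\psi=\varphi/m$. Apply Stokes' formula to $G_T(z)e^{-itz}\tilde\psi(z)$ on the half-plane where $|e^{-itz}|=e^{-a|\theta||y|}$. With (A.3), this gives
$$\Big|\int F_Te^{-it\omega}\varphi\,d\omega\Big|\le2\iint\big|G_Te^{-itz}\,\bar\partial\tilde\psi\big|\,d\omega\,dy\le Ca^2\int_0^\delta y^2e^{-\varepsilon ay}dy\le\frac Ca .$$

The density $f$ is locally bounded below on $O$, so the functions $\varphi/f$ form a dense subspace of $L^2(O,f\,d\omega)$. The bounded family $e^{-it\omega}F_T$ therefore tends weakly to zero in that space. By weak lower semicontinuity of the norm,
$$\liminf_{T\to\infty}j_T(\theta a,\gamma)\ge\liminf_{T\to\infty}\int_O|h-e^{-it\omega}F_T|^2f\ge\int_{\{\rho<|\theta|\}}|h|^2f. \tag{A.5}$$

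**Step 3: Frequencies with $\rho>|\theta|$ can be used at no cost.** We use Hörmander (1990, Theorem 4.4.2). If $\Phi$ is subharmonic on $\mathbb C$ and $\iint|w|^2e^{-\Phi}<\infty$, then $\bar\partial q=w$ has a solution with
$$\iint|q|^2e^{-\Phi}(1+|z|^2)^{-2}\le\iint|w|^2e^{-\Phi}.$$

Let $m_0(z)=(\sin z/z)^3$. Let $O'$ be the open set of $\omega\in\operatorname{int}S$ with $\rho(\omega)>|\theta|$ and $m_0(\omega)\ne0$. Take $\varphi\in C_c^\infty(O')$ and put $\psi=\varphi/m_0$. By Lemma 4.2(2), there are $\varepsilon,\delta>0$ such that
$$u(z)\ge(|\theta|+\varepsilon)|y|\quad\text{on }\operatorname{supp}\varphi\times[-\delta,\delta].$$

For $a>3$, apply Hörmander's theorem with $\Phi=2(a-3)u$ and $w=e^{itz}\bar\partial\tilde\psi$. By (A.3),
$$\iint|q|^2e^{-2(a-3)u}(1+|z|^2)^{-2}\le C\int_0^\delta y^4e^{-2\varepsilon ay}dy\le Ca^{-5}. \tag{A.6}$$
The function $G=e^{itz}\tilde\psi-q$ is entire, and in particular $q$ is smooth.

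Let $B$ be the disc with centre $z$ and radius $r=a^{-2}$. The Cauchy–Pompeiu formula with a cut-off gives $|q(z)|\le Cr^{-1}\|q\|_{L^2(B)}+Cr\sup_B|w|$. Together with (A.6),
$$|q(z)|\le Ca^{-1/2}(1+|z|^2)\exp\Big((a-3)\sup_Bu\Big)+Ca^{-2}\sup_B|w|. \tag{A.7}$$
We draw three consequences for $F=m_0G$.

- Since $u\le|y|$ and $\tilde\psi$ has compact support, $|G(z)|$ is at most $(1+|z|^2)e^{(a-3)|y|}$ times a constant depending on $a$. So $F$ has type at most $a$ and is square integrable on $\mathbb R$. That is, $F\in PW_a$.
- For real $z$ we have $\sup_Bu\le a^{-2}$ and $\sup_B|w|\le C$. Hence $|F-e^{it\omega}\varphi|=|m_0q|\le Ca^{-1/2}$ on $\mathbb R$.
- For $z\in E$ and large $a$, both $\tilde\psi$ and $w$ vanish on $B$. Lemma 4.2(1) gives $\sup_Bu\le-\tau+C/a$. Hence $|F|\le Ca^{-1/2}e^{-a\tau}$ on $E$.

As $f$ and $g$ are integrable, it follows that $\gamma\int|F|^2g\le C/a$ and $\int|e^{it\omega}h-F|^2f\to\int|h-\varphi|^2f$. Letting $\varphi$ approach $h1_{O'}$ in $L^2(\mu)$, we obtain
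$$\limsup_{T\to\infty}j_T(\theta a,\gamma)\le\int_{\{\rho\le|\theta|\}}|h|^2f. \tag{A.8}$$

**Step 4: Average over the window.** The bounds (A.5) and (A.8) coincide for all but countably many $\theta$. Moreover $0\le j_T\le\|h\|_{L^2(\mu)}^2$. By Lemma 2.3, dominated convergence and $0\le\rho\le1$,
$$\frac{D_T(e^{\tau T})}{T}\longrightarrow\frac12\int_{-1}^1\int_{\{\rho>|\theta|\}}|h|^2f\,d\omega\,d\theta=\int\rho\,|h|^2f\,d\omega=d(\tau).$$

**Step 5: Pass to general levels.** The gap is non-increasing in $\gamma$, and $d$ is continuous on $[0,\infty]$ by Lemma 4.2(3). Comparison with the levels $e^{\tau'T}$ therefore proves the theorem for $0<\tau\le\infty$. For $\tau=0$ it gives $\liminf D_T(\gamma_T)/T\ge d(0)$.

For the reverse inequality, minimize the integrand of (2.3) separately at each $\omega$. Since $g>0$ a.e. on $E$ and $\gamma_T\to\infty$,
$$j_T(t,\gamma_T)\ge\int\frac{\gamma_Tg}{f+\gamma_Tg}\,|h|^2f\longrightarrow\int_E|h|^2f .$$
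Hence $\limsup D_T(\gamma_T)/T\le d(0)$. ∎

### A.7 Proof of Corollary 4.4

In case 1, the integral defining $\lambda$ increases continuously from $0$ to $\infty$ on $(\Omega,\infty)$. In case 2, it decreases continuously from $\Omega$ to $0$ on $(0,\Omega)$. So $\lambda$ is well defined. Let $\tilde S=\{|\omega|\ge\lambda\}$ in case 1, and $\tilde S=[-\lambda,\lambda]$ in case 2.

On the upper half-plane define
$$Q(z)=\sqrt{\frac{z^2-\lambda^2}{z^2-\Omega^2}},\qquad\tilde u(z)=\operatorname{Im}\int_\lambda^zQ(s)\,ds,$$
with the branch that tends to one at infinity. Extend $\tilde u$ continuously to $\mathbb C$ by $\tilde u(\bar z)=\tilde u(z)$.

The boundary values of $Q$ are positive on the interiors of $E$ and $\tilde S$, and purely imaginary on the two intervals between them. By the choice of $\lambda$, we have $\tilde u=0$ on $\tilde S$ and $\tilde u=-\tau$ on $E$, and $\tilde u$ is monotone on each of the two intervals.

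The normal derivative of $\tilde u$ on $\mathbb R$ is $\operatorname{Re}Q\ge0$. Hence $\tilde u$ is subharmonic on $\mathbb C$ and harmonic off $E\cup\tilde S$; the four branch points are removable by continuity. Since $Q=1+O(|z|^{-2})$, the function $\tilde u-|y|$ is bounded. It is non-positive on $\mathbb R$, and hence everywhere. So $\tilde u\in\mathcal U_\tau$.

For any $v\in\mathcal U_\tau$, the difference $v-\tilde u$ is subharmonic and bounded above on $\mathbb C\setminus(E\cup\tilde S)$. Its upper limit at every finite boundary point is non-positive. The extended maximum principle gives $v\le\tilde u$. Thus $u_\tau=\tilde u$, $S_\tau=\tilde S$, and $\rho_\tau=Q$ on $\operatorname{int}\tilde S$.

In case 2, the sets $S_\tau$ shrink to $\{0\}$ as $\tau\uparrow\Omega$. By monotonicity, $\rho_\tau=0$ for $\tau\ge\Omega$. The last statement now follows from Theorem 4.3. ∎

### A.8 Proof of Theorem 5.1

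**Step 1: Take a near-minimizer at a slightly higher level.** Fix $\varepsilon\in(0,1)$. By continuity of $d$, choose $\tau'>\tau$ with $d(\tau')>d(\tau)-\varepsilon$. Let $\beta_c+b$ minimize the worst risk at level $e^{\tau'T}$ up to an error of one. By Theorem 4.3, for large $T$,
$$\mathbb E\|\eta-b\xi\|^2\le(\sigma^2-d(\tau)+\varepsilon)T,\qquad\mathbb E\|bA\|^2\le(\sigma^2T+1)e^{-\tau'T}. \tag{A.9}$$

**Step 2: Smooth its output.** Let $\zeta_t$ be the residual of $\eta_t$ after projection on the closed span of $\{\xi_s:s\in\mathbb R\}$. The process $\zeta$ is stationary Gaussian with spectral density $f_\zeta=f_\eta-|h|^2f>0$. It is independent of $(\xi,\eta-\zeta,A)$.

Choose $M$ so large that the symmetric set $\Lambda=\{|\omega|\le M,\ f_\zeta(\omega)\ge1/M\}$ satisfies $\int_{\mathbb R\setminus\Lambda}f_\eta<\varepsilon^2$. Let $\mathcal J$ be the contraction of $L^2(I)$ that extends a function by zero, keeps its frequencies in $\Lambda$, and restricts the result to $I$. With $\mathcal F_T$ denoting the Fejér kernel, Plancherel's theorem gives
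$$\mathbb E\|\eta-\mathcal J\eta\|^2\le T\int_{\mathbb R\setminus\Lambda}\mathcal F_T*f_\eta\le\varepsilon^2T$$
for large $T$, because $\mathcal F_T*f_\eta\to f_\eta$ in $L^1$.

Define the second system by
$$\beta_c'=\beta_c+\mathcal Jb,\qquad\eta'=\eta-\mathcal Jb\xi=(\eta-\mathcal J\eta)+\mathcal J(\eta-b\xi).$$
By (A.9), $\mathbb E\|\eta'\|^2\le(\sigma^2-d(\tau)+C\varepsilon)T$, where $C$ depends only on $\sigma$.

At the level $\gamma=e^{\tau T}$ we have $\gamma\,\mathbb E\|\mathcal JbA\|^2\to0$. By Theorem 4.3, therefore, $W_\gamma(\beta_c')-\inf W_\gamma\le C\varepsilon T+o(T)$. Lemma 2.2 gives
$$\liminf_{T\to\infty}T^{-1/2}\|\beta_c'-\beta_c\|_0\ge\sqrt{d(\tau)}-\sqrt{C\varepsilon}.$$
For small enough $\varepsilon$, both inequalities in the theorem follow.

**Step 3: Compare the laws of the data.** In the first system, $(X^A,Y^A-\beta_cX^A)=(\xi+A,\eta)$. In the second, the same pair equals $(\xi+A,\eta+\mathcal JbA)$. The observational environments therefore coincide. Conditionally on $(\xi,\eta-\zeta,A)$, the shifted environments differ only by a translation of $\zeta$ by $\mathcal JbA$.

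For $w\in L^2(I)$ with Fourier transform $\hat w$, the squared Cameron–Martin norm of $\mathcal Jw$ with respect to $\zeta$ is at most
$$\frac1{4\pi^2}\int_\Lambda\frac{|\hat w|^2}{f_\zeta}\,d\omega\le\frac M{2\pi}\|w\|^2 .$$
By the Cameron–Martin formula and convexity, the Kullback–Leibler divergence between the two laws of the data is at most
$$n_T\,\frac M{4\pi}\,\mathbb E\|bA\|^2\le\frac M{4\pi}(\sigma^2T+1)\,e^{(\tau-\tau')T}\longrightarrow0 .$$
Pinsker's inequality gives the statement on total variation.

Finally, the events $\{\|\hat\beta-\beta_c\|_0^2<d'T/4\}$ and $\{\|\hat\beta-\beta_c'\|_0^2<d'T/4\}$ are disjoint. Their probabilities under the first and the second system, respectively, thus sum to at most $1+o(1)$. ∎
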